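\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{The exact order of the energy decay rate of an Euler-Bernoulli beam
controlled by boundary springs and dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The damped Euler-Bernoulli equation
$\rho(x)u_{tt}+\mu(x)u_t+(r(x)u_{xx})_{xx}=0$ is considered for a beam that is
clamped at $x=0$ and carries springs $k_r,k_d\ge0$ and dampers $k_a,k_v\ge0$ at
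$x=\ell$. The coefficients $\rho$ and $r$ are uniformly positive and of bounded
variation, and the bounded coefficient $\mu\ge0$ may vanish. We prove that the
optimal exponential decay rate of the energy lies between two constant multiples
of an explicit expression in $\int_0^\ell\mu\,dx$, $k_r$, $k_d$, $k_a$, $k_v$ and
the distance from $k_d$ to a discrete set of critical stiffnesses determined by
the beam. The two constants depend only on $\ell$, on bounds for $\rho$, $r$ and
their variation, and on a bound for the concentration of $\mu$. They do not depend
on the size of $\mu$ or on the springs and dampers. In particular, exponential
stability fails exactly when $\mu=0$, $k_v=0$, and either $k_a=0$ or $k_d$ is
critical. The critical stiffnesses of a uniform beam are computed, and dampers that
are optimal up to a constant factor are found for arbitrary springs.
\end{abstract}

\begin{keyword}
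Euler-Bernoulli beam \sep boundary springs and dampers \sep optimal decay rate
\sep overdamping \sep resolvent estimate
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper is concerned with the rate at which energy is lost by the solutions of
the problem
\begin{equation}\label{1}
\left\{\begin{array}{l}
\rho(x)u_{tt}+\mu(x)u_t+(r(x)u_{xx})_{xx}=0,\quad x\in(0,\ell),\ t>0,\\[4pt]
u(x,0)=u_0(x),\quad u_t(x,0)=u_1(x),\\[4pt]
u(0,t)=u_x(0,t)=0,\\[4pt]
-(r u_{xx})(\ell,t)=k_r u_x(\ell,t)+k_a u_{xt}(\ell,t),\\[4pt]
(r u_{xx})_x(\ell,t)=k_d\,u(\ell,t)+k_v u_t(\ell,t).
\end{array}\right.
\end{equation}
Here $u$ is the deflection of a beam with mass density $\rho$, flexural rigidity
$r$ and viscous damping $\mu\ge0$. The rotation of the tip is resisted by a spring
$k_r$ and a damper $k_a$, and its displacement by a spring $k_d$ and a damper
$k_v$. The energy is
\[
\cE(t)=\frac12\int_0^\ell\left[\rho u_t^2+r u_{xx}^2\right]dx
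+\frac12k_ru_x^2(\ell,t)+\frac12k_du^2(\ell,t).
\]
The \emph{optimal decay rate} $\sigma_*$ is the supremum of those $\sigma\ge0$ for
which an estimate $\cE(t)\le Me^{-\sigma t}\cE(0)$, $t\ge0$, holds with one constant
$M$ for all solutions of finite energy.

Many special cases of (\ref{1}) are known to satisfy $\sigma_*>0$. For uniform
beams and chains of such beams this goes back to \cite{CDKP,CKMWW}; see also
\cite{MR}. Smooth variable coefficients were treated by the Riesz basis method in
\cite{Guo,WXY}, and in \cite{TCK} together with the spring $k_d$. Piecewise
Lipschitz coefficients with monotone jumps were treated in \cite{Augner} by the
frequency domain method. These results concern fixed values of the feedback
parameters.

The question of how the rate depends on the parameters was taken up by Baysal,
Hasanov and Kawano \cite{BHK}; a related model is studied in \cite{Hasanov}. For
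$0<\mu_0\le\mu\le\mu_1$ and $\rho\le\rho_1$, their Theorem~1 gives, by a Lyapunov
argument, the rate
\begin{equation}\label{old}
\sigma=\frac{2\lambda}{1+\beta_1\lambda},\qquad
0<\lambda<\min\left(\frac1{\beta_0},\frac{\mu_0}{2\rho_1}\right).
\end{equation}
Here $\beta_0$ depends only on the beam, and $\beta_1$ is an increasing affine
function of $\mu_1,k_a,k_v$. This is a lower bound for $\sigma_*$. It tends to zero
with $\mu_0$, it decreases whenever a boundary damper is added, and it does not
involve the springs.

We determine $\sigma_*$ itself, up to constant factors, on the whole range of the
parameters. Call a number $k\ge0$ a \emph{critical stiffness} if, for some real
$\lambda$, there is a nonzero solution of
\begin{equation}\label{crit}
\left\{\begin{array}{l}
(r\phi'')''=\lambda\rho\phi,\qquad \phi(0)=\phi'(0)=0,\\[4pt]
\phi'(\ell)=(r\phi'')(\ell)=0,\qquad (r\phi'')'(\ell)=k\phi(\ell).
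\end{array}\right.
\end{equation}
The set $\cK$ of these numbers depends only on $\ell,\rho,r$. We shall see that it
consists of a sequence growing like $n^3$. In a fixed system of units, put
\begin{gather}
m=\int_0^\ell\mu\,dx,\qquad \kappa_d=(1+k_d)^{1/3},\qquad
\Delta=\frac{\dist(k_d,\cK)}{1+k_d},\nonumber\\
\gamma_a(\kappa)=\frac{k_a\kappa^2}{(1+k_r/\kappa+k_a\kappa)^2},\qquad
\gamma_v(\kappa)=\frac{k_v}{(1+k_d/\kappa^3+k_v/\kappa)^2},\label{gamma}
\end{gather}
and define $\tau\in[1,\infty]$ by
\begin{equation}\label{tau}
\tau=\tau_0+\frac1{\Gamma_1}+\frac1{\Gamma_2},\qquad
\left\{\begin{array}{l}
\displaystyle\tau_0=1+m+\frac{k_a}{1+k_r}+\frac{k_v}{1+k_d},\\[10pt]
\Gamma_1=m+\gamma_a(1)+\gamma_v(1),\\[6pt]
\Gamma_2=m+k_v+\gamma_a(\kappa_d)\,\Delta^2 .
\end{array}\right.
\end{equation}
Our main result, Theorem~\ref{T}, states that for uniformly positive $\rho$ and $r$
of bounded variation
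\[
\frac c\tau\le\sigma_*\le\frac C\tau,\qquad
\cE(t)\le e^{\pi}e^{-ct/\tau}\cE(0).
\]
The constants $c,C>0$ depend only on bounds for the beam and for the concentration
of $\mu$, as specified in (\ref{2}). The term $\tau_0$ accounts for overdamping,
$\Gamma_1$ for the lowest oscillating modes, and $\Gamma_2$ for a mode with wave
number of order $\kappa_d$ on which the rotational damper may have little or no
effect. Since $\tau\le1+m+k_a+k_v+2/m$, the order of (\ref{old}) is recovered. On
the other hand, the standing assumption $k_a+k_v+\mu_0>0$ of \cite{BHK} turns out
not to imply stability when $\mu_0=0$. We are not aware of an earlier two-sided
estimate for (\ref{1}) that is uniform in the springs and dampers.

The proof draws on several known ideas. Positive solutions of fourth order
equations go back to Leighton and Nehari \cite{LN}. The control of amplitudes by
the total variation of the coefficients is familiar for strings and first order
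systems, see for example \cite{Schmid}. The conditions
$\phi'(\ell)=(r\phi'')(\ell)=0$ and the interlacing of the resulting anti-resonant
frequencies occur in the inverse spectral theory of beams \cite{Gladwell}.
Exceptional parameter values of a similar kind are known for the rotational inertia
of a tip body on a uniform beam \cite{MSA,Zhou}. We pass from resolvent bounds to
decay by a theorem of Wei \cite{Wei}, and from resolvent bounds to eigenvalues by
Lidskii's trace theorem. The latter step is in the spirit of the matrix estimate of
Davies and Simon \cite{DS}.

\section{Energy space and dissipativity of system (\ref{1})}

The following conditions are in force throughout:
\begin{equation}\label{2}
\left\{\begin{array}{l}
0<\rho_0\le\rho\le\rho_1,\quad 0<r_0\le r\le r_1,\quad \Var\rho+\Var r\le V_0,\\[4pt]
\mu\in L^\infty(0,\ell),\quad\mu\ge0,\quad k_r,k_d,k_a,k_v\ge0,\\[4pt]
\int_E\mu\,dx\le m/2\ \mbox{ whenever }|E|\le\vartheta,\quad
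\mbox{where }0<\vartheta\le\ell/2 .
\end{array}\right.
\end{equation}
Every bounded $\mu\ge0$ satisfies the last line for some $\vartheta$, and the same
$\vartheta$ serves for all multiples of $\mu$. One may take $\vartheta=\ell/2$ for
constant $\mu$, including $\mu=0$, and $\vartheta=m/(2\|\mu\|_\infty)$ for any
$\mu\ne0$.

The letters $c,C$ denote positive constants that depend only on
$\ell$, $\rho_0$, $\rho_1$, $r_0$, $r_1$, $V_0$, $\vartheta$. The same applies to the
constants implied by $O(\cdot)$ and by $f\asymp g$, which means $cg\le f\le Cg$.
The functions (\ref{gamma}) are nondecreasing in $\kappa$, and their values at
comparable arguments are comparable.

As the coefficients are real, we may work with complex solutions. Let
$(\cdot,\cdot)_\rho$ be the inner product of $L^2(0,\ell)$ with weight $\rho$. On
$\cV=\{\phi\in H^2(0,\ell):\phi(0)=\phi'(0)=0\}$ define
\begin{align*}
a(u,\phi)&=\int_0^\ell ru''\bar\phi''dx+k_ru'(\ell)\bar\phi'(\ell)
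+k_du(\ell)\bar\phi(\ell),\\
b(u,\phi)&=\int_0^\ell\mu u\bar\phi\,dx+k_au'(\ell)\bar\phi'(\ell)
+k_vu(\ell)\bar\phi(\ell).
\end{align*}
With $\kappa_0=\ell^{-1}(r_0/\rho_1)^{1/4}$, the Poincar\'e and trace inequalities
give
\begin{equation}\label{poin}
4\kappa_0^4\|\phi\|_\rho^2\le\int_0^\ell r|\phi''|^2dx,\qquad
b(\phi,\phi)\le C\tau_0\,a(\phi,\phi),\qquad\phi\in\cV .
\end{equation}
The energy space is $\cV\times L^2(0,\ell)$ with
$\|(u,v)\|^2=a(u,u)+\|v\|_\rho^2$. A pair $U=(u,v)\in\cV\times\cV$ belongs to
$\dom\cA$ if there is $w\in L^2(0,\ell)$ with
$a(u,\phi)+b(v,\phi)=-(w,\phi)_\rho$ for all $\phi\in\cV$, and then $\cA U=(v,w)$.
Equivalently, $ru''\in H^2(0,\ell)$, $\rho w=-(ru'')''-\mu v$, and the conditions of
(\ref{1}) at $x=\ell$ hold with $v$ in place of $u_t$. The equation
$(s-\cA)U=(f,g)$ reads
\begin{equation}\label{res}
v=su-f,\qquad s(v,\phi)_\rho+a(u,\phi)+b(v,\phi)=(g,\phi)_\rho,\quad\phi\in\cV .
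\end{equation}

\begin{proposition}\label{P1}
The operator $\cA$ generates a contraction semigroup and has compact resolvent.
Moreover,
\begin{equation}\label{diss}
\re(\cA U,U)=-b(v,v),\qquad U=(u,v)\in\dom\cA .
\end{equation}
\end{proposition}
\textbf{Proof.} Identity (\ref{diss}) follows from the definition with $\phi=v$. For
$s=1$, problem (\ref{res}) is solvable by the Lax-Milgram lemma, so the
Lumer-Phillips theorem applies. The graph norm of $U$ controls $v$ and $ru''$ in
$H^2(0,\ell)$, which gives compactness. \hfill$\Box$

\medskip

Solutions of (\ref{1}) are understood as $(u,u_t)=e^{t\cA}(u_0,u_1)$, so that
$\cE=\frac12\|(u,u_t)\|^2$. Put
\[
\Psi=\inf\{\|(i\omega-\cA)U\|:\ \omega\in\mathbb R,\ U\in\dom\cA,\ \|U\|=1\}.
\]
By \cite[Theorem 1.3]{Wei}, every generator of a contraction semigroup on a Hilbert
space satisfies $\|e^{t\cA}\|\le e^{\pi/2-\Psi t}$ for $t\ge0$. Hence
\begin{equation}\label{wei}
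\cE(t)\le e^\pi e^{-2\Psi t}\cE(0),\qquad t\ge0 .
\end{equation}

\section{Vibrations at a fixed frequency}

Let $\kappa\ge\kappa_0$ and $(w_0,w_1,w_2,w_3)=(1,1/r,1,\rho)$. For
$Y=(y_0,y_1,y_2,y_3)$, with indices modulo $4$, consider the system
\begin{equation}\label{sys}
y_j'=\kappa w_jy_{j+1}+G_j,\qquad G\in L^1(0,\ell;\mathbb C^4).
\end{equation}
A function $\phi$ solves $(r\phi'')''=\kappa^4\rho\phi$ if and only if
\[
Z_\kappa[\phi]=\left(\phi,\ \phi'/\kappa,\ r\phi''/\kappa^2,\ (r\phi'')'/\kappa^3\right)
\]
solves the homogeneous system, that is, (\ref{sys}) with $G=0$. We call $Y$
\emph{clamped} if $y_0(0)=y_1(0)=0$, and denote by $S_\kappa$ the two-dimensional
space of clamped homogeneous solutions. For any two homogeneous solutions,
differentiation shows that
\[
[Y,Z]=y_0z_3-y_1z_2+y_2z_1-y_3z_0
\]
does not depend on $x$.

Let $J$ be the cyclic shift matrix. By Picard iteration, the transfer matrix over
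an interval of length $\kappa_0\ell/\kappa$ lies entrywise between $e^{cJ}$ and
$e^{CJ}$, and all entries of $e^{cJ}$ are positive. So if a nonzero homogeneous
solution has nonnegative components at $x=0$, they are nondecreasing, and they are
mutually comparable for $x\ge\kappa_0\ell/\kappa$. We use this for three solutions.

The first is the solution $P\in S_\kappa$ such that $P(0)$ is a positive multiple of
$(0,0,1,1)$ and $|P(\ell)|=1$. We write $P_j$ for its components \emph{at $x=\ell$}.
Then $P_j\asymp1$ and $|P(x)|\le1$. For $Z\in S_\kappa$ we have $[Z,P]=0$, that is,
\begin{equation}\label{id}
P_3z_0(\ell)-P_0z_3(\ell)=P_2z_1(\ell)-P_1z_2(\ell).
\end{equation}
The second is the solution $p$ with $p(0)=(1,1,1,1)$. It satisfies
$p_j(x)\asymp|p(x)|$ on all of $[0,\ell]$, and $|p|$ increases. The third is the
solution $q=(q_0,-q_1,q_2,-q_3)$ with all $q_j(\ell)=1$. The reflection
$x\mapsto\ell-x$ turns $(q_0,q_1,q_2,q_3)$ into the solution $p$ of the reflected
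beam. Hence $q_j(x)\asymp|q(x)|$, and $|q|$ decreases.

A homogeneous solution $Z$ will be called \emph{central} if $[Z,p]=[Z,q]=0$.

\begin{lemma}\label{L1}
There is exactly one central solution with given $z_0(0),z_1(0)$. Every central
solution satisfies
\[
|Z(x)|\le C\left(|z_0(x')|+|z_1(x')|\right),\qquad x,x'\in[0,\ell].
\]
\end{lemma}
\textbf{Proof.} The equation $[Z,p]/p_0-[Z,q]/q_0=0$ reads
\begin{equation}\label{cen}
\left(\frac{p_3}{p_0}+\frac{q_3}{q_0}\right)z_0
+\left(\frac{q_2}{q_0}-\frac{p_2}{p_0}\right)z_1
+\left(\frac{p_1}{p_0}+\frac{q_1}{q_0}\right)z_2=0 .
\end{equation}
Together with $[Z,p]=0$, it expresses $z_2,z_3$ through $z_0,z_1$ with bounded
coefficients. This proves the first assertion and shows that
$|Z|\asymp|z_0|+|z_1|$ pointwise.

Suppose first that $\rho,r$ are smooth. Put $\chi=(\rho/r)^{1/4}$ and define
$\theta=(\theta_j)$ by $\chi e^{\theta_j}=w_jp_{j+1}/p_j$. Then $|\theta|\le C$,
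$\sum\theta_j=0$, and
\[
\theta_j'=\kappa\chi\left(e^{\theta_{j+1}}-e^{\theta_j}\right)
+\left(\ln(w_j/\chi)\right)'.
\]
By cyclic summation and the strict convexity of the exponential,
\begin{align*}
\sum_j\theta_j\left(e^{\theta_{j+1}}-e^{\theta_j}\right)
&=-\sum_j\left[e^{\theta_j}-e^{\theta_{j+1}}
-e^{\theta_{j+1}}(\theta_j-\theta_{j+1})\right]\\
&\le-c\sum_j(\theta_j-\theta_{j+1})^2\le-c|\theta|^2 .
\end{align*}
Thus $|\theta|'\le-c\kappa|\theta|+C(|\rho'|+|r'|)$ almost everywhere, and
$\kappa\int_0^\ell|\theta|\,dx\le C$. The same argument applies to the reflected
beam. So there is a function $e\ge0$ with $\kappa\int_0^\ell e\,dx\le C$ such that
$(p_1,p_2,p_3)/p_0$ and $(q_1,q_2,q_3)/q_0$ both equal
$(\chi,r\chi^2,r\chi^3)+O(e)$. Now (\ref{cen}) gives
$|z_2/r+\chi^2z_0|\le Ce|Z|$. The function $I=\chi^2|z_0|^2+|z_1|^2$ therefore
satisfies
\[
|I'|=\left|2\chi\chi'|z_0|^2+2\kappa\re\bar z_1(\chi^2z_0+z_2/r)\right|
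\le C\left(|\chi'|+\kappa e\right)I,
\]
and the estimate follows from Gronwall's inequality.

In the general case, approximate $\rho,r$ in $L^1$ by smooth functions obeying the
same bounds (\ref{2}). For fixed $\kappa$ the transfer matrices converge uniformly.
So do $p$, $q$ and the central solution with given $z_0(0),z_1(0)$, and the estimate
passes to the limit. \hfill$\Box$

\medskip

The boundary values seen by the two dampers are measured by
\[
X_a(Y)=|y_1(\ell)|+|y_2(\ell)|,\qquad X_v(Y)=|y_0(\ell)|+|y_3(\ell)|.
\]
We also need the cone
$\mathcal C=\{\zeta\in\mathbb C^2:\re\zeta_1\bar\zeta_2\le0\}$. If
$d_1,d_2\asymp1$, then $|d_2\zeta_1-d_1\zeta_2|\ge c|\zeta|$ on $\mathcal C$. Hence
\begin{equation}\label{cone}
|\zeta|\le C\left(|d_2\zeta_1-d_1\zeta_2|+\dist(\zeta,\mathcal C)\right),
\qquad\zeta\in\mathbb C^2 .
\end{equation}

\begin{proposition}\label{P2}
Let $\kappa\ge\kappa_0$.

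(a) For every clamped solution $Y$ of (\ref{sys}) there is $Z\in S_\kappa$ with
$\|Y-Z\|_\infty\le C\|G\|_{L^1}$.

(b) There is a constant $c_0>0$ with the following property. If $Z\in S_\kappa$ and
the distance from $(z_1(\ell),z_2(\ell))$ to $\mathcal C$ is at most
$c_0\|Z\|_\infty$, then
\[
X_v(Z)\asymp\|z_0\|_\rho\asymp\|Z\|_\infty,\qquad
\int_0^\ell\mu|z_0|^2dx\asymp m\|Z\|_\infty^2 .
\]
\end{proposition}
\textbf{Proof.} At each point $x$, any $y\in\mathbb C^4$ splits as
\begin{equation}\label{split}
y=\xi p(x)+\zeta q(x)+y^c,\qquad
\xi=\frac{[y,q(x)]}{[p,q]},\quad\zeta=\frac{[y,p(x)]}{[q,p]},
\end{equation}
where $y^c$ is the value at $x$ of a central solution. Since
$[q,p]=\sum_jp_jq_{3-j}\asymp|p(x)||q(x)|$, all three terms are $O(|y|)$.

(a) Split $G(t)=\xi(t)p(t)+\zeta(t)q(t)+G^c(t)$ in this way, and let $T(x,t)$ be the
transfer matrix. The function
\[
-p(x)\int_x^\ell\xi\,dt+q(x)\int_0^x\zeta\,dt+\int_0^xT(x,t)G^c(t)\,dt
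\]
solves (\ref{sys}). It is $O(\|G\|_{L^1})$ by Lemma~\ref{L1} and the monotonicity of
$|p|$ and $|q|$. Subtracting a central solution, we make it clamped and keep this
bound. Its difference from $Y$ then lies in $S_\kappa$.

(b) Let $\|Z\|_\infty=1$ and $n_0=\min|Z|$. Write $Z=\xi p+\zeta q+Z^c$ with
constant $\xi,\zeta$ and central $Z^c$. By Lemma~\ref{L1} and (\ref{split}) at a
minimum point of $|Z|$, we have $\|Z^c\|_\infty\le Cn_0$. At $x=0$ the clamping
gives $\xi p_0+\zeta q_0=O(n_0)$ and $\xi p_1-\zeta q_1=O(n_0)$. Eliminating $\xi$,
we find $\|\zeta q\|_\infty=|\zeta q(0)|\le Cn_0$. So $Z=\xi p+O(n_0)$. Applying
(\ref{cone}) to the vector $\xi(p_1(\ell),p_2(\ell))$, with
$d_j=p_j(\ell)/|p(\ell)|$, we get $\|\xi p\|_\infty\le C(n_0+c_0)$. Thus
$1\le C(n_0+c_0)$, and $n_0\ge c$ if $c_0$ is small. Next, (\ref{id}) and
(\ref{cone}) give $X_a(Z)\le C(X_v(Z)+c_0)$. Since $X_a(Z)+X_v(Z)\ge n_0$, we obtain
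$X_v(Z)\ge c$ after decreasing $c_0$.

The integrals are bounded from below by the usual sublevel set argument. We have
$|Z|\ge c$ and $|Z'|\le C\kappa$. So $[0,\ell]$ can be divided into at most
$C\kappa$ intervals, on each of which some real solution
$\tilde Z=\re(e^{i\varphi}Z)$ has a component with $|\tilde z_j|\ge c$, where
$0\le j\le3$. Let $0<\varepsilon\le1$. If $|\tilde z_{i+1}|\ge t>0$ on an interval,
then $\tilde z_i$ is monotone there and $|\tilde z_i'|\ge c\kappa t$. Hence
$|\tilde z_i|\ge\varepsilon t$ outside a subinterval of length at most
$C\varepsilon/\kappa$. Descending from the index $j$ to the index $0$, we remove at
most seven such subintervals from each interval of the partition. Therefore
$|z_0|\ge c\varepsilon^3$ outside a set of measure at most $C\varepsilon$. Fix
$\varepsilon$ with $C\varepsilon\le\vartheta$. Then (\ref{2}) gives
$\|z_0\|_\rho\ge c$ and $\int\mu|z_0|^2dx\ge cm$. The upper bounds are obvious.
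\hfill$\Box$

\medskip

For $h,k\in[0,\infty]$, let $L_{h,k}$ be the operator, self-adjoint with respect to
$(\cdot,\cdot)_\rho$, that is defined by the form
\[
\int_0^\ell r|\phi''|^2dx+h|\phi'(\ell)|^2+k|\phi(\ell)|^2,\qquad\phi\in\cV .
\]
The values $h=\infty$ and $k=\infty$ stand for the constraints $\phi'(\ell)=0$ and
$\phi(\ell)=0$. Let $\lambda_n=\lambda_n(h,k)$, $n\ge1$, be its eigenvalues in
increasing order, and let $\phi_n$ be real orthonormal eigenfunctions.

\begin{proposition}\label{P3}
Uniformly in $h$ and $k$, we have $\lambda_n\ge4\kappa_0^4$ and
$\lambda_n\asymp n^4$, and the vector $Z=Z_\kappa[\phi_n]$ with $\kappa^4=\lambda_n$
satisfies $X_v(Z)\asymp\|Z\|_\infty\asymp1$. For finite $k,k'$,
\begin{equation}\label{gap}
\lambda_{n+1}(h,k)-\lambda_n(h,k)\ge cn^3,\qquad
|\lambda_n(h,k)-\lambda_n(h,k')|\le C|k-k'| .
\end{equation}
\end{proposition}
\textbf{Proof.} The bounds for $\lambda_n$ follow from (\ref{poin}) and from min-max
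comparison with uniform clamped-free and clamped-clamped beams. The boundary
condition gives $z_1(\ell)z_2(\ell)\le0$, so Proposition~\ref{P2}(b) applies to $Z$.

Let $k<\infty$. Choose a real combination $\phi$ of $\phi_n$ and $\phi_{n+1}$ with
$\|\phi\|_\rho=1$ and $\phi(\ell)=0$. Then $Y=Z_\kappa[\phi]$ is a clamped solution
of (\ref{sys}) with $\|G\|_{L^1}\le C(\lambda_{n+1}-\lambda_n)/\kappa^3$. It
satisfies $\|Y\|_\infty\ge c$, $y_1(\ell)y_2(\ell)\le0$ and $X_v(Y)=0$. If
$\|G\|_{L^1}$ were below a sufficiently small constant, the solution provided by
Proposition~\ref{P2}(a) would contradict Proposition~\ref{P2}(b). This proves the
first inequality in (\ref{gap}). In particular the eigenvalues are simple. They are
therefore differentiable in $k$, with $\partial_k\lambda_n=\phi_n(\ell)^2\le C$
\cite[Chapter VII, \S4]{Kato}. \hfill$\Box$

\medskip

We next describe the set $\cK$ and show that an approximate solution of (\ref{crit})
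can exist only near a critical stiffness.

\begin{proposition}\label{P4}
(a) $\cK=\{K_j:j\ge1\}$, where $K_j\asymp j^3$, and (\ref{crit}) with $k=K_j$ has a
nonzero solution for a value $\lambda=\nu_j\asymp j^4$. Moreover,
$K_j=\kappa^3P_3/P_0$ with $P$ taken at $\kappa=\nu_j^{1/4}$.

(b) There is a constant $c_1>0$ with the following property. If $\kappa\ge\kappa_0$,
$k\ge0$, $Z\in S_\kappa$, $z_0(\ell)=1$ and
\[
\varepsilon:=X_a(Z)+|z_3(\ell)-k\kappa^{-3}|\le c_1,
\]
then $k\asymp\kappa^3$ and $\dist(k,\cK)\le C\varepsilon\kappa^3$.
\end{proposition}
\textbf{Proof.} In this proof $\lambda_n,\phi_n$ belong to $L_{\infty,0}$. For real
$\lambda\notin\{\lambda_n\}$, let $\psi_\lambda\in\cV$ be the solution of
\[
(r\psi'')''=\lambda\rho\psi,\qquad\psi'(\ell)=0,\qquad(r\psi'')'(\ell)=-1 .
\]
Put $D(\lambda)=\psi_\lambda(\ell)$ and $N(\lambda)=-(r\psi_\lambda'')(\ell)$.
Integration by parts gives
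$(\psi_\lambda,\phi_n)_\rho=\phi_n(\ell)/(\lambda_n-\lambda)$. The eigenfunction
expansion of $\psi_\lambda$ converges in $\cV$. That of $\psi_\lambda-\psi_0$
converges in the graph norm of $L_{\infty,0}$, for which the functional
$\psi\mapsto(r\psi'')(\ell)$ is continuous. Consequently
\[
D(\lambda)=\sum_n\frac{\phi_n(\ell)^2}{\lambda_n-\lambda},\qquad
N(\lambda)=N(0)+\sum_nN_n\left(\frac1{\lambda_n-\lambda}-\frac1{\lambda_n}\right),
\]
where $N_n=-\phi_n(\ell)(r\phi_n'')(\ell)$. The vector of $\phi_n$ has
$z_1(\ell)=z_3(\ell)=0$, so (\ref{id}) gives $z_2(\ell)=-P_3z_0(\ell)/P_1$. By
Proposition~\ref{P3}, $\phi_n(\ell)^2\asymp1$ and $N_n\asymp n^2$. In particular,
all $N_n$ are positive, and
\[
D'(\lambda)\asymp\sum_n\frac1{(\lambda_n-\lambda)^2},\qquad
N'(\lambda)\asymp\sum_n\frac{n^2}{(\lambda_n-\lambda)^2}.
\]
On $(\lambda_j,\lambda_{j+1})$ the function $N$ thus increases from $-\infty$ to
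$+\infty$, and it has exactly one zero $\nu_j\asymp j^4$. On the same interval, a
term of the first sum with index $n<j/2$ is at most the term with index $j+1-n$.
Hence
\begin{equation}\label{DN}
0<D'(\lambda)\le Cj^{-2}N'(\lambda),\qquad\lambda_j<\lambda<\lambda_{j+1}.
\end{equation}

Since $P_1\ne0$, the elements of $S_\kappa$ with $z_1(\ell)=0$ form a line. If one of
them has $z_3(\ell)\ne0$, it follows that $\lambda=\kappa^4\notin\{\lambda_n\}$ and
\begin{equation}\label{DNZ}
D(\lambda)=-\frac{z_0(\ell)}{\kappa^3z_3(\ell)},\qquad
N(\lambda)=\frac{z_2(\ell)}{\kappa z_3(\ell)} .
\end{equation}

(a) If $Z\in S_\kappa$ is nonzero and $X_a(Z)=0$, then (\ref{id}) gives
$z_0(\ell)\ne0$ and $z_3(\ell)/z_0(\ell)=P_3/P_0$. Applied to $\psi_{\nu_j}$, this
shows that $K_j:=-1/D(\nu_j)=\nu_j^{3/4}P_3/P_0\asymp j^3$ is critical. Conversely, a
nonzero solution of (\ref{crit}) is an eigenfunction of $L_{\infty,k}$, so
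$\lambda\ge4\kappa_0^4$. The same observation gives $k>0$, and (\ref{DNZ}) gives
$N(\lambda)=0$ and $D(\lambda)=-1/k<0$. As $D>0$ below $\lambda_1$, we conclude that
$\lambda=\nu_j$ and $k=K_j$ for some $j$.

(b) By (\ref{id}), $z_3(\ell)=P_3/P_0+O(\varepsilon)$, so $k\asymp\kappa^3$ if $c_1$
is small. Replace $Z$ by $Z-z_1(\ell)P/P_1$. This changes $Z(\ell)$ by
$O(\varepsilon)$, and (\ref{DNZ}) yields
\[
|D(\lambda)+1/k|\le C\varepsilon\kappa^{-3},\qquad
|N(\lambda)|\le C\varepsilon\kappa^{-1}.
\]
For small $c_1$ we have $D(\lambda)<0$. So $\lambda_j<\lambda<\lambda_{j+1}$ for some
$j\ge1$, and $j\asymp\kappa$. Integrating (\ref{DN}) between $\nu_j$ and $\lambda$, we
obtain
$|D(\lambda)+1/K_j|\le Cj^{-2}|N(\lambda)|\le C\varepsilon\kappa^{-3}$. Thus
$|1/k-1/K_j|\le C\varepsilon\kappa^{-3}$, and $|k-K_j|\le C\varepsilon\kappa^3$.
\hfill$\Box$

\section{Two-sided decay estimate for system (\ref{1})}

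We first bound $\Psi$ from below and from above, and then compare it with the
position of the spectrum.

\begin{proposition}\label{P5}
Under conditions (\ref{2}), $\Psi\ge c/\tau$.
\end{proposition}
\textbf{Proof.} Let $U=(u,v)\in\dom\cA$, $\|U\|=1$, $(i\omega-\cA)U=(f,g)$ and
$\eta=\|(f,g)\|$. By conjugation we may take $\omega\ge0$. It suffices to show that,
for a sufficiently small constant $\varepsilon_0$,
\begin{equation}\label{goal}
\tau_0\eta\le\varepsilon_0\quad\Longrightarrow\quad
\eta\ge c\min(\Gamma_1,\Gamma_2).
\end{equation}
So assume $\tau_0\eta\le\varepsilon_0$. By (\ref{diss}), $b(v,v)\le\eta$.

\emph{Step 1. Reduction to system (\ref{sys}).} By (\ref{res}),
$\omega\|u\|_\rho=\|v\|_\rho+O(\eta)$. Taking $\phi=u$ in (\ref{res}) and using
(\ref{poin}), we get
\[
a(u,u)-\omega^2\|u\|_\rho^2=\re\left[(g+i\omega f,u)_\rho+b(f,u)\right]
=O(\tau_0\eta).
\]
So $a(u,u)$, $\omega^2\|u\|_\rho^2$ and $\|v\|_\rho^2$ all equal
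$1/2+O(\varepsilon_0)$. By (\ref{poin}), $\kappa:=\sqrt\omega\ge\kappa_0$. The vector
\[
Y=\left(v,\ v'/\kappa,\ iru'',\ i(ru'')'/\kappa\right)
\]
is a clamped solution of (\ref{sys}) with
$G=\kappa^{-1}(0,-f'',0,i(\rho g-\mu v))$. Since
$\|\mu v\|_{L^1}\le\sqrt{m\eta}$, Proposition~\ref{P2}(a) provides $Z\in S_\kappa$
with
\begin{equation}\label{YZ0}
\|Y-Z\|_\infty\le C(\eta+\sqrt{m\eta})/\kappa\le C\sqrt{\varepsilon_0}.
\end{equation}
Put $\alpha=k_r/\kappa+ik_a\kappa$ and $\beta=k_d/\kappa^3+ik_v/\kappa$. At $x=\ell$
the boundary conditions become $y_2+\alpha y_1=-k_rf'/\kappa^2$ and
$y_3-\beta y_0=k_df/\kappa^3$. Therefore, at $x=\ell$,
\begin{equation}\label{bc}
\begin{aligned}
|y_2+\alpha y_1|&\le\sqrt{k_r}\,\eta/\kappa^2\le C(1+|\alpha|)\eta/\kappa,\\
|y_3-\beta y_0|&\le\sqrt{k_d}\,\eta/\kappa^3\le C(1+|\beta|)\eta/\kappa .
\end{aligned}
\end{equation}

\emph{Step 2. The viscous damping.} The line $\zeta_2=-\alpha\zeta_1$ lies in
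$\mathcal C$. By (\ref{YZ0}) and (\ref{bc}), the pair $(z_1(\ell),z_2(\ell))$ is
within $C\sqrt{\varepsilon_0}$ of this line. Also $\|z_0\|_\rho\asymp1$. Hence
Proposition~\ref{P2}(b) applies and gives $X_v(Z)\asymp\|Z\|_\infty\asymp1$, as well
as
\[
\sqrt\eta\ge\|\sqrt\mu\,y_0\|_{L^2}\ge\sqrt m\,(c-C\sqrt{\varepsilon_0}).
\]
In view of (\ref{YZ0}), we obtain
\begin{equation}\label{YZ}
m\le C\eta,\qquad\|Y-Z\|_\infty\le C\eta/\kappa .
\end{equation}

\emph{Step 3. The boundary dampers.} From (\ref{gamma}) and $(x+y)^2\ge4xy$ we have
$k_r\gamma_a(\kappa)\le\kappa^2/4$, $k_d\gamma_v(\kappa)\le\kappa^4/4$ and
$\gamma_a(\kappa),\gamma_v(\kappa)\le\kappa/4$. The first inequality in each line of
(\ref{bc}) then gives
\[
\gamma_a(\kappa)X_a(Y)^2+\gamma_v(\kappa)X_v(Y)^2
\le2k_a|v'(\ell)|^2+2k_v|v(\ell)|^2+\eta^2/\kappa^2\le C\eta .
\]
By (\ref{YZ}) we may replace $Y$ with $Z$, which yields
\begin{equation}\label{damp}
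\gamma_a(\kappa)X_a(Z)^2+\gamma_v(\kappa)\le C\eta .
\end{equation}
Let $c_2$ be a small constant. If $X_a(Z)\ge c_2$, then (\ref{YZ}), (\ref{damp}) and
$\kappa\ge\kappa_0$ give $\Gamma_1\le C\eta$.

\emph{Step 4. The case $X_a(Z)<c_2$.} For small $c_2$, identity (\ref{id}) and
$X_v(Z)\asymp1$ give $|z_0(\ell)|\asymp1$. By (\ref{bc}) and (\ref{YZ}),
\[
|z_3(\ell)-\beta z_0(\ell)|\le C(1+|\beta|)\eta/\kappa .
\]
For small $\varepsilon_0$ this forces $|\beta|\le C$. Then
$\gamma_v(\kappa)\asymp k_v$, so $k_v\le C\eta$ by (\ref{damp}), and hence
$|z_3(\ell)-k_d\kappa^{-3}z_0(\ell)|\le C\eta/\kappa$. For small $c_2$ and
$\varepsilon_0$, Proposition~\ref{P4}(b) applies to $Z/z_0(\ell)$ with $k=k_d$. It
gives $\kappa\asymp\kappa_d$ and $\Delta\le C(X_a(Z)+\eta/\kappa)$. By (\ref{damp})
and $\gamma_a(\kappa)\le\kappa/4$ we conclude that
$\gamma_a(\kappa_d)\Delta^2\le C\eta$. Thus $\Gamma_2\le C\eta$, and (\ref{goal}) is
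proved. \hfill$\Box$

\begin{proposition}\label{P6}
Under conditions (\ref{2}),
$\Psi\le C\min\left((1+m)^{-1},\Gamma_1,\Gamma_2\right)$.
\end{proposition}
\textbf{Proof.} We may assume $\Psi>0$. As the resolvent is compact,
$(i\omega-\cA)^{-1}$ then exists for all real $\omega$ and has norm at most
$1/\Psi$.

Take $s=0$ and $f=g=\phi=x^2(\ell-x)^2$ in (\ref{res}). By (\ref{2}),
$b(\phi,\phi)\ge cm$. Hence
$c(1+m)\le\|\phi\|_\rho^2+b(\phi,\phi)=a(u,\phi)\le C/\Psi$, which is the first
bound.

For the other two bounds we use undamped modes, replacing a strong damper by a
constraint. Let $h\in\{k_r,\infty\}$ and $k\in\{k_d,\infty\}$, where an infinite
value is allowed only if the corresponding damper is positive. Let $\phi$ be a real
normalized eigenfunction of $L_{h,k}$ with eigenvalue $\kappa^4=\omega^2$, and let
$Z=Z_\kappa[\phi]$. Put $(u,v)=(i\omega-\cA)^{-1}(0,\phi)$. Then $v=i\omega u$, and
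$b(v,v)\le1/\Psi$ by (\ref{diss}). Integration by parts in (\ref{res}) gives
\begin{align*}
1=\int_0^\ell\mu v\phi\,dx
&+v'(\ell)\left[k_a\phi'+\frac{r\phi''+k_r\phi'}{i\omega}\right]_{x=\ell}\\
&+v(\ell)\left[k_v\phi+\frac{k_d\phi-(r\phi'')'}{i\omega}\right]_{x=\ell}.
\end{align*}
In each bracket one of the two terms vanishes. The Cauchy-Schwarz inequality and
$\|\phi\|_\infty\le C$ give
\begin{equation}\label{test}
\Psi\le Cm+I_a+I_v,
\end{equation}
where
\[
I_a=\begin{cases}k_a\kappa^2z_1(\ell)^2,&h=k_r,\\
z_2(\ell)^2/k_a,&h=\infty,\end{cases}\qquad
I_v=\begin{cases}k_vz_0(\ell)^2,&k=k_d,\\
\kappa^2z_3(\ell)^2/k_v,&k=\infty.\end{cases}
\]
Given $\kappa_*\in\{1,\kappa_d\}$, choose $h=k_r$ if
$k_a\kappa_*\le1+k_r/\kappa_*$, and $h=\infty$ otherwise. In the first case
$X_a(Z)=(1+k_r/\kappa)|z_1(\ell)|$, and in the second
$1/k_a\le4\gamma_a(\kappa_*)$. In both cases
\begin{equation}\label{Ia}
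I_a\le C\gamma_a(\kappa_*)X_a(Z)^2\qquad\mbox{if }\kappa\asymp\kappa_* .
\end{equation}

Take first $\kappa_*=1$. Choose $k=k_d$ if $k_v\le1+k_d$, and $k=\infty$ otherwise,
and let $\phi=\phi_1$. Then $\kappa\asymp1$, and in the same way
$I_v\le C\gamma_v(1)X_v(Z)^2$. Since $\|Z\|_\infty\le C$, (\ref{test}) gives
$\Psi\le C\Gamma_1$.

Now take $\kappa_*=\kappa_d$ and $k=k_d$, so that $I_v\le Ck_v$. Let $K_j$ be a point
of $\cK$ nearest to $k_d$. Since $K_n\asymp n^3$, the set $\cK$ meets
$[k_d,C(1+k_d)]$, and for $k_d\ge C$ it also meets $[ck_d,k_d]$. Hence
$K_j\asymp1+k_d$ and $j\asymp\kappa_d$. A solution of (\ref{crit}) satisfies the
rotational boundary condition for every $h$. Therefore $\nu_j=\lambda_n(h,K_j)$ for
some $n\asymp j$. Let $\phi$ be the eigenfunction of $L_{h,k_d}$ with this index
$n$. By Proposition~\ref{P3},
\[
\kappa\asymp\kappa_d,\qquad|\kappa^4-\nu_j|\le C|k_d-K_j| .
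\]
Take $P$ at $\tilde\kappa=\nu_j^{1/4}$, and let $\psi$ be its first component. Then
$|\psi|\le1$, and $(r\psi'')'(\ell)=K_j\psi(\ell)$ by Proposition~\ref{P4}(a).
Green's formula gives
\[
(\kappa^4-\nu_j)(\phi,\psi)_\rho=(k_d-K_j)P_0z_0(\ell)
+\kappa\tilde\kappa\left(\tilde\kappa P_2z_1(\ell)-\kappa P_1z_2(\ell)\right).
\]
Since $z_1(\ell)z_2(\ell)\le0$, the last term has modulus at least
$c\kappa_d^3X_a(Z)$. The other two terms are $O(|k_d-K_j|)$. Hence
$X_a(Z)\le C\Delta$, and (\ref{test}) and (\ref{Ia}) give $\Psi\le C\Gamma_2$.
\hfill$\Box$

\medskip

For a non-normal operator, a large resolvent need not indicate a nearby eigenvalue.
The next proposition shows that for $\cA$ it does force the spectrum to approach the
imaginary axis, uniformly in the springs and dampers.

\begin{proposition}\label{P7}
Assume (\ref{2}), and let all eigenvalues of $\cA$ lie in the half-plane
$\re s\le-\delta$, where $\delta>0$. Then
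\begin{equation}\label{trace}
\frac1\Psi\le C\left(1+\frac m\delta\right)
\left(\frac1\delta+\frac1{\sqrt\delta}\right).
\end{equation}
\end{proposition}
\textbf{Proof.} Let $\cA_0$ be the operator with the same springs and with
$\mu=0$, $k_a=k_v=0$. It is skew-adjoint, with eigenvalues $\pm i\omega_n$, where
$\omega_n^2=\lambda_n(k_r,k_d)$, and with the orthonormal basis of eigenvectors
$\Phi_n^\pm=2^{-1/2}(\pm\phi_n/(i\omega_n),\phi_n)$. The operator
$\cM(u,v)=(0,\sqrt{\mu/\rho}\,v)$ is bounded and self-adjoint, and
$\|\cM\Phi_n^\pm\|^2\le Cm$ by Proposition~\ref{P3}. Fix $\omega\in\mathbb R$, and let
$R_0,R_1,R$ be the resolvents of $\cA_0$, $\cA_0-\cM^2$ and $\cA$ at
$\delta+i\omega$.

Since $\omega_n\asymp n^2$, the operator $R_0$ is of trace class. By (\ref{gap}),
$\omega_{n+1}-\omega_n\ge cn$. If $\omega_j$ is the frequency nearest to $\omega$, it
follows that $|\omega-\omega_n|\ge\frac12|\omega_j-\omega_n|\ge c(n-j)^2$. The same
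reasoning applies to $-\omega$. Therefore
\[
H_0:=\re\tr R_0=\sum_{n,\pm}\frac\delta{\delta^2+(\omega\mp\omega_n)^2}
\le2\sum_{n\in\mathbb Z}\frac\delta{\delta^2+cn^4}
\le C\left(\frac1\delta+\frac1{\sqrt\delta}\right).
\]
Next,
\[
R_1-R_0=-R_0\cM(I+\cM R_0\cM)^{-1}\cM R_0 .
\]
The middle factor has norm at most $1$, because $\re R_0\ge0$. In the basis
$\Phi_n^\pm$ we see that the squared Hilbert-Schmidt norms of $\cM R_0$ and of
$(R_0\cM)^*$ are at most $CmH_0/\delta$. So the trace norm of $R_1-R_0$ is at most
$CmH_0/\delta$. Finally, $RF=R_1F$ whenever the second component $v$ of $R_1F$
satisfies $v(\ell)=v'(\ell)=0$. Thus $R-R_1$ has rank at most $2$, and its norm is at
most $2/\delta$. It follows that the resolvent of $\cA$ is of trace class, and that
$H(s):=\re\tr(s-\cA)^{-1}$ satisfies
\begin{equation}\label{H}
H(\delta+i\omega)\le C\left(1+\frac m\delta\right)
\left(\frac1\delta+\frac1{\sqrt\delta}\right).
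\end{equation}

Lidskii's theorem \cite[Chapter 3]{Simon} states that the trace of a trace class
operator is the sum of its eigenvalues, counted with algebraic multiplicity. Write
the eigenvalues of $\cA$ as $i\omega-(x_j+iy_j)$, where $x_j\ge\delta$. The nonzero
eigenvalues of $T=(i\omega-\cA)^{-1}$ are $(x_j+iy_j)^{-1}$, so
\begin{gather*}
H(i\omega)=\sum_j\frac{x_j}{x_j^2+y_j^2}
\le2\sum_j\frac{x_j+\delta}{(x_j+\delta)^2+y_j^2}=2H(\delta+i\omega),\\
|\tr T^2|\le\sum_j\frac1{x_j^2+y_j^2}\le\frac{H(i\omega)}\delta .
\end{gather*}
By (\ref{diss}), the operator $\re T=(T+T^*)/2$ is nonnegative. Hence
$\tr\left[(\re T)^2\right]\le H(i\omega)^2$, and
\[
\|T\|^2\le\tr T^*T=2\tr\left[(\re T)^2\right]-\re\tr T^2
\le2H(i\omega)^2+\frac{H(i\omega)}\delta .
\]
Together with (\ref{H}), this gives (\ref{trace}). \hfill$\Box$

\begin{theorem}\label{T}
Let conditions (\ref{2}) hold, and let $\tau$ be given by (\ref{tau}), with the
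conventions $1/0=\infty$ and $1/\infty=0$. There are constants $c,C>0$, depending
only on $\ell,\rho_0,\rho_1,r_0,r_1,V_0,\vartheta$, such that every solution of
(\ref{1}) with $u_0\in\cV$, $u_1\in L^2(0,\ell)$ satisfies
\begin{equation}\label{main1}
\cE(t)\le e^\pi e^{-ct/\tau}\,\cE(0),\qquad t\ge0,
\end{equation}
and the optimal decay rate satisfies
\begin{equation}\label{main2}
\frac c\tau\le\sigma_*\le\frac C\tau .
\end{equation}
In particular, system (\ref{1}) is exponentially stable if and only if either
$m+k_v>0$, or $k_a>0$ and $k_d\notin\cK$.
\end{theorem}
\textbf{Proof.} Estimate (\ref{main1}) and the lower bound in (\ref{main2}) follow
from (\ref{wei}) and Proposition~\ref{P5}.

For the upper bound, let $0<\delta<\sigma_*/2$. Then all eigenvalues of $\cA$ satisfy
$\re s\le-\delta$, and we have to show that $\delta\tau\le C$. If $\delta\ge1$,
Propositions~\ref{P6} and \ref{P7} give
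$c(1+m)\le1/\Psi\le C(1+m)/\sqrt\delta$. So in all cases $\delta\le C$.

For real $s$, consider the form $a+sb+s^2(\cdot,\cdot)_\rho$ on $\cV$. With respect
to the inner product $a$, it is represented by $I+B(s)$, where $B(s)$ is compact,
self-adjoint and continuous in $s$, and $B(0)=0$. A nonzero $f$ in the kernel of
$I+B(s)$ gives the eigenvector $(f,sf)$ of $\cA$ with eigenvalue $s$. So $I+B(s)$ is
invertible for $-\delta<s\le0$, and by continuity it is positive there. Letting
$s\to-\delta$, we find
\[
\delta\,b(f,f)\le a(f,f)+\delta^2\|f\|_\rho^2\le C\,a(f,f),\qquad f\in\cV .
\]
The choices $f=x^2(\ell-x)^2$, $f=x^2(\ell-x)$ and $f=x^2(3\ell-2x)$ give, in turn,
$\delta m\le C$, $\delta k_a\le C(1+k_r)$ and $\delta k_v\le C(1+k_d)$. Hence
$\delta\tau_0\le C$.

It remains to show that $\delta\le C\min(\Gamma_1,\Gamma_2)$. If $m\ge\delta$, this
is clear from (\ref{tau}). If $m<\delta$, then (\ref{trace}) and $\delta\le C$ give
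$\delta\le C\Psi$, and Proposition~\ref{P6} applies. This proves (\ref{main2}).

Finally, $\tau=\infty$ if and only if $m=k_v=0$ and $k_a\Delta=0$. The set $\cK$ is
closed by Proposition~\ref{P4}(a), so $\Delta=0$ means $k_d\in\cK$. \hfill$\Box$

\begin{remark}
The dependence of the constants on $\vartheta$ cannot be dropped. Let all springs
and dampers vanish, and let $\mu=1/\varepsilon$ on $(0,\varepsilon)$ and $\mu=0$
elsewhere, so that $m=1$ and $\tau=4$. The argument leading to (\ref{test}) gives
$\Psi\le\int\mu\phi_1^2\,dx$, which tends to $0$ with $\varepsilon$. The constant in
(\ref{trace}) does not depend on $\vartheta$, because $\mu$ does not occur in
Proposition~\ref{P3}. Hence $\sigma_*\to0$.
\end{remark}

\section{Some special cases}

We now evaluate (\ref{tau}) for several arrangements of the tip. Conditions (\ref{2})
are assumed in each of them.

\subsection{Springs without boundary dampers}

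If $k_a=k_v=0$, then $\tau=1+m+2/m$, and
\[
\sigma_*\asymp\frac m{1+m^2}
\]
uniformly in $k_r$ and $k_d$. No positive lower bound for $\mu$ is needed.

\subsection{Dampers without springs}

Let $k_r=k_d=0$, as in the mast control model of \cite{CDKP,CKMWW}, and put
$S=m+k_a+k_v$. Here $\kappa_d=1$ and $\Delta\asymp1$, so $\Gamma_2\ge c\Gamma_1$.
Moreover, $S/(1+S)^2\le\Gamma_1\le S$ and $\tau_0=1+S$. Therefore
\[
\sigma_*\asymp\frac{m+k_a+k_v}{1+(m+k_a+k_v)^2}.
\]
The three damping mechanisms are thus interchangeable as far as the order of the
rate is concerned. The case $\mu=0$ is included. For that case, Theorem~2 of
\cite{BHK} gives a rate that depends on the individual solution.

\subsection{A uniform beam with a translational spring and a rotational damper}

Let $\rho$ and $r$ be constant, and put $z=\ell(\lambda\rho/r)^{1/4}$. Up to a
factor, the solution of the equation in (\ref{crit}) that satisfies the three
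conditions at $x=\ell$ is
\[
\phi=\cosh y+\cos y-\frac{k\ell^3}{rz^3}(\sinh y-\sin y),\qquad y=z(1-x/\ell).
\]
The two conditions at $x=0$ are compatible if and only if
$\cosh^2z-\cos^2z=(\sinh z-\sin z)^2$, that is, $\sin z=0$. The critical stiffnesses
are therefore
\begin{equation}\label{Kn}
\frac{r(n\pi)^3}{\ell^3}\cdot\frac{\cosh n\pi+(-1)^n}{\sinh n\pi},\qquad n\ge1 .
\end{equation}
If $\mu=0$, $k_v=0$ and $k_d$ is one of these numbers, then
$\phi(x)\cos(\sqrt\lambda\,t)$ solves (\ref{1}) for all $k_r$ and $k_a$, and its
energy is constant.

Now let $\mu=0$, $k_v=k_r=0$, and let $k_d$ be arbitrary. By (\ref{Kn}),
$\Delta\le C/\kappa_d$. So the term $1/\Gamma_2$ dominates in (\ref{tau}), and
\[
\sigma_*\asymp\frac{k_a\kappa_d^2}{(1+k_a\kappa_d)^2}
\left(\frac{\dist(k_d,\cK)}{1+k_d}\right)^2 .
\]
For $k_a>0$ the rate vanishes exactly to second order at each critical stiffness.
For large $k_d$ midway between two consecutive critical values, the best rate has
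order $k_d^{-1/3}$, and it is attained with a weak damper $k_a\asymp k_d^{-1/3}$.

\subsection{The best dampers for given springs}

Let $\mu,k_r,k_d$ be given, and choose
\[
k_a=1+k_r,\qquad k_v=1+k_d .
\]
This choice maximizes both $\gamma_a(1)$ and $\gamma_v(1)$, and it gives
$\tau_0=3+m$ and $\Gamma_2\ge1$. It is therefore optimal up to a constant factor, and
\[
\sup_{k_a,k_v\ge0}\sigma_*\asymp
\min\left(\frac1{1+m},\ m+\frac1{1+\min(k_r,k_d)}\right).
\]
When $\mu=0$, one stiff spring does not change the order of the attainable rate,
whereas two stiff springs reduce it.

\section{Conclusions}

For uniformly positive coefficients of bounded variation, formula (\ref{tau}) gives
the order of the optimal decay rate of system (\ref{1}) for all springs and dampers
and for every size of the viscous damping, once its concentration is bounded. A rate
of this order is achieved with the fixed factor $e^\pi$ in front of the exponential.

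In two respects the result does not supersede estimate (\ref{old}) of \cite{BHK}. We
have not evaluated the constants $c$ and $C$ numerically, and we require $\rho$ to
have bounded variation, whereas (\ref{old}) allows a merely bounded density when
$\mu_0>0$.

\end{document}
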